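# Treatment Fusion Identifies Optimal Policies under Unmeasured Confounding: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment fusion merges treatments with equal effects so that individualized treatment rules can be learned with less variance. Existing fusion methods assume that all confounders are measured. We show that the group structure can itself remove unmeasured confounding. Our model includes the logistic assignment model of sensitivity analysis, with a $k$-valued hidden confounder of arbitrary strength and nonparametric dependence on the covariates. Suppose that $K$ treatments form $M$ unknown groups. Under general position and faithfulness conditions, the observed regression functions identify $k$, the groups and all conditional treatment effects, provided that every group has at least $k+1$ treatments and $K\ge(M+1)k$. No separately measured instrument or proxy is needed, and the outcome may be binary. The threshold is sharp: for every partition that violates it, two generic models have the same observed law and different optimal treatments for every patient. The proof is constructive. It yields a spectral fusion algorithm, asymptotically normal value estimates and root-$n$ regret.

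## 1. Introduction

An individualized treatment rule (ITR) recommends a treatment on the basis of a patient's characteristics. Such rules are often learned from electronic health records, in which many treatments appear and several act in the same way. Ma et al. (2022) and Zhu et al. (2025) exploit this by fusing equivalent treatments. Zhu et al. balance the covariates by calibration, recover the groups with a fused Lasso, and then apply the policy learner of Zhou et al. (2023).

These methods require unconfoundedness. Physicians, however, act on information that records omit, such as frailty. Equivalent treatments then attract different patients and show different outcomes, even after exact covariate adjustment. Fusion separates treatments that are equivalent, and the learned rule can be wrong for every patient.

Our starting point is that a difference between equivalent treatments consists entirely of confounding bias, and is therefore informative about that bias. Without hidden confounding, equivalence implies linear relations among the observed regression functions. With a $k$-valued hidden confounder, it implies polynomial relations of degree $k$. The degree of these relations reveals $k$, their translation symmetries reveal the groups, and their coefficients determine the correction for confounding.

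We find exactly how much group structure this requires (Theorems 3.5 and 3.6). For a binary confounder, it requires three treatments in each group. We then give an algorithm that needs neither $k$ nor $M$ as input and attains the same order of regret as policy learning with known groups and no hidden confounding (Theorems 3.8 and 3.10).

### 1.1 Related work

**Sensitivity analysis.** The logistic model with a hidden covariate is usually studied by varying that covariate's coefficients (Rosenbaum and Rubin, 1983; Rosenbaum, 2002; Imbens, 2003). Kallus and Zhou (2021) learn policies under a bound on the strength of confounding. The closest idea to ours is the use of a second control group to detect hidden bias (Rosenbaum, 1987). We determine when equivalent arms eliminate the bias, without knowing which arms are equivalent.

**Instruments and proxies.** Optimal rules can be identified with an instrument (Cui and Tchetgen Tchetgen, 2021) or with two proxies (Miao et al., 2018; Qi et al., 2024). In our setting the treatment label within a group acts as a negative control exposure. It is not an instrument, since it depends on the confounder, and there is no negative control outcome. A single group at a single covariate value is a mixture of the kind that Henry et al. (2014) show to be partially identified.

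**Simultaneous treatments.** Kong et al. (2022) and Miao et al. (2023) learn about a confounder from the joint law of several treatments given to each unit. Saha et al. (2026) treat categorical confounders using three conditionally independent treatments or proxies. Here each patient receives one treatment, and the observed propensity scores are unrestricted.

**Algebraic methods.** Polynomial constraints and genericity are established tools for latent variable models (Spirtes et al., 2000; Drton et al., 2007; Allman et al., 2009). Vidal et al. (2005) cluster data by differentiating vanishing polynomials. Our relations are read-once determinants, whose reconstruction is related to the principal minor problem (Loewy, 1986; Aravind et al., 2026). We prove the reconstruction result that we need directly.

## 2. Preliminaries

We observe independent copies of $(X,A,Y)$, with covariates $X$, treatment $A\in\{1,\dots,K\}$ and outcome $Y$. Larger outcomes are better. The potential outcomes $Y(a)$ are integrable, and $U$ is unobserved. Write
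$$\pi_a(x)=\mathbb P(A=a\mid X=x),\qquad m_a(x)=\mathbb E(Y\mid X=x,A=a),\qquad m=(m_1,\dots,m_K).$$

**Assumption 2.1 (Confounding of rank $k$).** (i) $Y=Y(A)$. (ii) $Y(a)\perp\!\!\!\perp A\mid X,U$ for all $a$. (iii) $\pi_a(X)>0$ for all $a$. (iv) There are functions $w_a>0$ and $\psi$, and a $K\times k$ *loading matrix* $\Theta$ of rank $k$ with rows $\theta_a^\top$, such that
$$\mathbb P(A=a\mid X=x,U=u)=w_a(x)\,\theta_a^\top\psi(x,u).$$

**Remark 2.2.** The case $k=1$ is unconfoundedness. The main example has $U\in\{1,\dots,k\}$ and
$$\mathbb P(A=a\mid X=x,U=u)=\frac{\exp\{\alpha_a(x)+\gamma_a(u)\}}{\sum_{a'}\exp\{\alpha_{a'}(x)+\gamma_{a'}(u)\}},\tag{1}$$
so that $\theta_{au}=e^{\gamma_a(u)}$. The functions $\alpha_a$, the law of $U$ given $X$, and the dependence of the outcomes on $(X,U)$ are not modelled. No bound is placed on $\gamma_a$.

**Definition 2.3 (Group structure).** Two treatments belong to the same group if they have the same function $\mathbb E\{Y(a)\mid X,U\}$. The groups are $G_1,\dots,G_M$, the group of $a$ is $\delta(a)$, and the common function in $G_b$ is $\mu_b(X,U)$.

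Set $h(x)=\mathbb E\{\psi(x,U)\mid X=x\}$ and $\beta_b(x)=\mathbb E\{\mu_b(x,U)\psi(x,U)\mid X=x\}$. Conditioning on $U$ gives $\pi_a=w_a\theta_a^\top h$ and, for $a'\in G_b$,
$$F_{ba}(x):=\mathbb E\{Y(a')\mid X=x,A=a\}=\frac{\theta_a^\top\beta_b(x)}{\theta_a^\top h(x)}.\tag{2}$$
Only the entries $F_{\delta(a)a}=m_a$ are observed. The whole table gives the counterfactual means and the value of a grouped rule $d$:
$$Q_b(x):=\mathbb E\{Y(a')\mid X=x\}=\sum_a\pi_a(x)F_{ba}(x),\qquad V(d)=\mathbb E\,Q_{d(X)}(X).$$

Two loading matrices are *equivalent* if $\theta'_a=\nu_aL\theta_a$ for an invertible matrix $L$ and nonzero scalars $\nu_a$. Equivalent matrices give the same table (2), after multiplying $h$ and $\beta_b$ by $L^{-\top}$.

Throughout, the true model has $k\ge2$ and $M\ge2$.

## 3. Methodology

### 3.1 Treatment Fusion by Polynomial Relations

Define
$$\Phi(h,\beta)=\big(\theta_a^\top\beta_{\delta(a)}/\theta_a^\top h\big)_{a\le K},\qquad\beta=(\beta_1,\dots,\beta_M),$$
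so that $m(x)=\Phi(h(x),\beta(x))$. Let $\mathcal Z\subset\mathbb C^K$ be the Zariski closure of the image of $\Phi$.

Let the columns of $C^b$ be an orthonormal basis of the space of dependencies $\{c\in\mathbb R^{G_b}:\sum_ac_a\theta_a=0\}$. Let $C$ be block diagonal with blocks $C^b$, and put
$$H(y)=C^\top\operatorname{diag}(y)\,\Theta .$$
By construction,
$$H(y)h=0\iff\text{there is }\beta\text{ with }y_a\,\theta_a^\top h=\theta_a^\top\beta_{\delta(a)}\text{ for all }a.\tag{3}$$
Hence all $k\times k$ minors of $H(m(X))$ vanish.

Write $y^S=\prod_{a\in S}y_a$. A *form of degree $j$* will mean a linear combination of the $y^S$ with $|S|=j$. A *relation* is a form that vanishes at $m(X)$ almost surely. The minors of $H(y)$ are forms, by the Cauchy–Binet formula. For bounded $Y$, the coefficient vectors of the relations of degree $j$ make up the kernel of
$$\Sigma_j=\big(\mathbb E\{m(X)^S\,m(X)^{S'}\}\big)_{|S|=|S'|=j}.$$

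A *block* is a set $J$ of treatments that meets $M_J\ge2$ groups, each in at least $k+1$ treatments, and has $|J|=(M_J+1)k$. The matrix $H_J$, built from the treatments in $J$ alone, is $k\times k$. Thus $P_J=\det H_J$ is a relation. We write $\partial_z=\sum_az_a\,\partial/\partial y_a$, and measure forms by the Euclidean norm of their coefficients.

> **Algorithm 1: Fusion by polynomial relations**
>
> **Input:** symmetric estimates $\hat\Sigma_j$, computed as needed, and a threshold $\lambda$.
>
> 1. Let $\hat k$ be the first $j$ for which $\hat\Sigma_j$ has an eigenvalue at most $\lambda$. Let $\hat P_1,\hat P_2,\dots$ be orthonormal eigenvectors for all such eigenvalues.
> 2. Take the matrix of the quadratic form $z\mapsto\sum_l\|\partial_z\hat P_l\|^2$. Let $\hat\Pi$ project onto its eigenvectors with eigenvalue at most $\sqrt\lambda$. Fuse $a$ and $a'$ if $\hat\Pi_{aa'}>1/(2K)$.
> 3. For each block $J$ used in Lemma A.4, estimate $P_J$ by the bottom eigenvector of the principal submatrix of $\hat\Sigma_{\hat k}$ indexed by subsets of $J$. Compute $\hat\Theta$ by the formulas of that lemma.
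>
> **Output:** $\hat k$, the groups, and $\hat\Theta$.

For fixed $k$, the running time is polynomial in $K$.

Given the groups and the loadings, we recover the table (2) as follows. For $y\in\mathbb R^K$, let $h$ be the bottom eigenvector of $H(y)^\top H(y)$. Let $\beta_b$ solve $\theta_i^\top\beta_b=y_i\,\theta_i^\top h$, $i\in G_b$, by least squares. Define
$$f_{ba}(y;\Theta)=\theta_a^\top\beta_b/\theta_a^\top h.$$

### 3.2 Identification and Recovery

**Theory roadmap.** Section 3.2.1 gives the identification threshold. Section 3.2.2 weakens the conditions for a binary confounder. Section 3.2.3 shows that Algorithm 1 is stable. All proofs are in Appendix A.

#### 3.2.1 The Identification Threshold

The threshold is
$$\min_b|G_b|\ge k+1\qquad\text{and}\qquad K\ge(M+1)k.\tag{T}$$
The second inequality follows from the first when $M\ge k$.

**Assumption 3.1 (General position).** Any $k$ rows of $\Theta$ are linearly independent.

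**Assumption 3.2 (Faithfulness).** (i) Every relation of degree at most $k$ vanishes on $\mathcal Z$. (ii) $H(m(X))$ has rank $k-1$ almost surely.

We call a model *generic* if no nonzero homogeneous polynomial vanishes at $(h(X),\beta(X))$ with positive probability.

**Remark 3.3.** Assumption 3.1 plays the role of completeness for a negative control. Hidden variables that influence the choice between groups must also influence the choice within groups. Some condition of this kind is unavoidable. For binary $Y$, appending $\delta(A)$ to $U$ gives a model of rank at most $Mk$ with the same observed law and no treatment effect.

**Remark 3.4.** In model (1), $\beta_{bu}=h_u\,\mu_b(\cdot,u)$, and $h_u/h_1$ is a constant multiple of the odds of $U=u$ against $U=1$ given $X$ and $A=1$. The model is generic if these odds and the $\mu_b(X,u)$ have a joint density.

One continuous covariate can also suffice. Suppose that $X$ has a density, and that the log odds and the logits of the $\mu_b(x,u)$ are affine in $x$ with slopes linearly independent over $\mathbb Q$. After clearing denominators, a nonzero polynomial becomes a nontrivial sum of exponentials with distinct slopes. Its zero set is Lebesgue null, so the model is generic.

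**Theorem 3.5 (Identification).** *Suppose that Assumptions 2.1 and 3.1 and condition (T) hold. Then Assumption 3.2 holds whenever the model is generic, and it implies the following.*

*(a) The rank $k$ is the least degree of a nonzero relation. A vector $z$ is constant on each group if and only if $\partial_zP=0$ for every relation $P$ of degree $k$. These relations determine a matrix $\Theta^\circ$ equivalent to $\Theta$, and*
$$F_{ba}(X)=f_{ba}(m(X);\Theta^\circ)\quad\text{almost surely}.$$
*Thus, among models satisfying these hypotheses, the observed law determines $k$, $M$, the groups, every $Q_b$ and the optimal ITR.*

*(b) Let a second model satisfy only Assumption 2.1, with rank at most $k$ and at most $M$ groups. If it has the same observed law, then it has the same rank, the same groups and the same table $F$.*

By part (a), no two treatments have the same observed regression function. Fusion based on equality of those functions would therefore return $K$ singletons.

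**Theorem 3.6 (Sharpness).** *Fix $k\ge2$ and any partition into $M\ge2$ groups that violates (T). There are two generic models of the form (1), with this partition, a binary outcome and loadings in general position, such that:*

*(a) the two models have the same law of $(X,A,Y)$;*

*(b) for some $\Delta>0$, one group is optimal by a margin of at least $\Delta$ at every $x$ in the first model, and a different group is optimal by that margin at every $x$ in the second.*

*Consequently, at every sample size, every learner has expected regret at least $\Delta/2$ against the best constant rule in one of the two models. This holds even if the learner knows $k$ and the groups.*

#### 3.2.2 A Binary Confounder

Faithfulness can fail in simple outcome models, for example when $U$ has a constant additive effect. For $k=2$, weaker conditions suffice.

Call four treatments $a_1,\dots,a_4$ *tight* if the random variables
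$$(m_{a_1}-m_{a_2})(m_{a_3}-m_{a_4})\quad\text{and}\quad(m_{a_1}-m_{a_3})(m_{a_2}-m_{a_4}),$$
evaluated at $X$, are linearly dependent. This says that their cross-ratio does not vary with $X$.

**Theorem 3.7.** *Let Assumptions 2.1 and 3.1 hold with $k=2$. Suppose that each $\beta_b(X)$ is almost surely linearly independent of $h(X)$, and that the law of $h(X)$ is not supported on two lines through the origin. Consider any second model of rank at most two with the same observed law.*

*(a) If all groups have at least three treatments and the second model has the same groups, then it has the same table $F$.*

*(b) If all groups have at least four treatments, every tight quadruple lies within a group, and the second model has at most $M$ groups, then it has the same groups and the same table $F$.*

In model (1), the conditions on $\beta_b$ and $h$ have a direct meaning. The confounder affects the mean outcome, and its prevalence within an arm takes at least three values as $X$ varies.

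#### 3.2.3 Oracle Property of the Fusion Algorithm

**Theorem 3.8.** *Suppose that Assumptions 2.1, 3.1 and 3.2 and condition (T) hold, and that $Y$ is bounded. There are constants $c_1,c_2>0$, depending on the observed law, with the following property. If*
$$\epsilon:=\max_{j\le k}\|\hat\Sigma_j-\Sigma_j\|_{\rm op}\le\lambda\le c_1,$$
*then Algorithm 1 returns $k$ and the true groups, and $\|\hat\Theta-\Theta^\circ\|\le c_2\epsilon$. Moreover, $\hat\Theta$ is then a smooth function of $\hat\Sigma_k$.*

### 3.3 Multi-armed Policy Learning

Given estimates $\hat m,\hat\pi$ and smooth functions $\phi_a:\mathbb R^K\to\mathbb R$, define the score
$$\Gamma[\phi]=\phi_A(\hat m(X))+\frac{Y-\hat m_A(X)}{\hat\pi_A(X)}\sum_a\hat\pi_a(X)\,\frac{\partial\phi_a}{\partial y_A}(\hat m(X)).\tag{4}$$
This is an orthogonal score, in the sense of Chernozhukov et al. (2018), for $\mathbb E\,\phi_A(m(X))$.

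> **Algorithm 2: Policy learning under hidden confounding**
>
> **Input:** $n$ observations, split into three equal folds, and a threshold $\lambda_n$.
>
> 1. Fit $\hat m$ and $\hat\pi$ on the first fold.
> 2. On the second fold, estimate entry $(S,S')$ of $\Sigma_j$ by averaging (4) with $\phi_a(y)=y^Sy^{S'}$. Run Algorithm 1.
> 3. On the third fold, let $\hat\Gamma_b$ be (4) with $\phi_a=f_{ba}(\cdot\,;\hat\Theta)$. Let $\hat V(d)$ be the average of $\hat\Gamma_{d(X)}$.
>
> **Output:** a maximizer $\hat d$ of $\hat V$ over a class $\mathcal D$ of grouped rules. Any treatment in the recommended group may be given.

**Assumption 3.9 (Regularity and rates).**

(i) $|Y|\le1$, $|\hat m_a|\le1$, and $\pi_a,\hat\pi_a\in[\eta,1]$ for some $\eta>0$.

(ii) After a positive rescaling that may depend on $X$, the vector $(h(X),\beta(X))$ lies in a compact set. On that set, all $\theta_a^\top h>0$ and $H(\Phi(h,\beta))$ has rank $k-1$.

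(iii) $\|\hat m-m\|_\infty=o_{\mathbb P}(1)$, $\|\hat m-m\|_{L_2}=O_{\mathbb P}(\epsilon_m)$ and $\|\hat\pi-\pi\|_{L_2}=O_{\mathbb P}(\epsilon_\pi)$, where $\epsilon_m,\epsilon_\pi\to0$.

Following Zhou et al. (2023), let $N_H(t,\mathcal D)$ be the largest $t$-covering number of $\mathcal D$ in normalized Hamming distance over finite samples. Put
$$\kappa(\mathcal D)=\int_0^1\sqrt{\log N_H(t^2,\mathcal D)}\,dt.$$

**Theorem 3.10 (Regret and asymptotic normality).** *Fix a model satisfying the hypotheses of Theorem 3.8 and Assumption 3.9. Let $\epsilon_n=n^{-1/2}+\epsilon_m^2+\epsilon_m\epsilon_\pi$, and choose $\lambda_n\to0$ with $\lambda_n/\epsilon_n\to\infty$. Then $k$ and the groups are recovered with probability tending to one, and*
$$\sup_{d\in\mathcal D}V(d)-V(\hat d)=O_{\mathbb P}\big(\kappa(\mathcal D)/\sqrt n+\epsilon_n\big).$$
*If $\epsilon_m^2+\epsilon_m\epsilon_\pi=o(n^{-1/2})$, then $\sqrt n\{\hat V(d)-V(d)\}$ has a centered normal limit for each fixed $d$.*

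**Remark 3.11.** Both nuisance functions involve observed variables only, and rates of $n^{-1/4}$ give root-$n$ regret. The procedure is not doubly robust in the classical sense, because $\hat m$ must be consistent.

## 4. Numerical Example

The following example is computed exactly and then rounded. Let $X\in\{1/2,1,2\}$, $\pi_a=1/6$, $\theta_a=(1,t_a)^\top$ and $h(x)\propto(1,x)^\top$. A patient in arm $a$ is then frail ($U=2$) with probability $t_ax/(1+t_ax)$. The groups are $\{1,2,3\}$ and $\{4,5,6\}$, with survival probabilities
$$\mu_1=0.9-0.6\,\mathbb I(U=2),\qquad\mu_2=0.8-0.6\,\mathbb I(U=2).$$

| $a$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $t_a$ | 2 | 3 | 4 | 1/4 | 1/3 | 1/2 |
| $m_a(1/2)$ | .600 | .540 | .500 | .733 | .714 | .680 |
| $m_a(1)$ | .500 | .450 | .420 | .680 | .650 | .600 |
| $m_a(2)$ | .420 | .386 | .367 | .600 | .560 | .500 |

The covariate is perfectly balanced. At every $x$, every arm of group 2 appears better than every arm of group 1. Yet group 1 is better by $0.1$ for every type of patient. By Theorem 3.7(a), every model of rank at most two with these groups and this observed law gives that effect.

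## 5. Conclusion

Equivalence among treatments is a source of identification as well as efficiency. For generic confounding of rank $k$ with loadings in general position, condition (T) describes exactly the group structures that guarantee identification of the optimal rule.

The result rests on finite rank, on loadings that do not vary with $X$, and on Assumption 3.1, which the data cannot fully verify. Unlike the fusion theory of Zhu et al. (2025), our statistical guarantees keep $K$ fixed, and they are not uniform near degenerate models. Growing $K$ and confounding of infinite rank remain open.

## A. Proofs

### A.1 Algebraic Lemmas

Dimensions, closures and density refer to the Zariski topology over $\mathbb C$. We use the following standard facts (Harris, 1992).

- The closure of the image of a rational map on affine space is irreducible. Its dimension equals the generic rank of the differential, and also equals the dimension of the domain minus that of a generic fibre.
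- A proper closed subset of an irreducible variety has smaller dimension.
- An irreducible polynomial divides every polynomial that vanishes on its zero set.

In every model, $\Phi$ is unchanged by a common scaling of $(h,\beta)$. Also, replacing each $\beta_b$ by $\beta_b+z_bh$ adds $z_b$ to the coordinates in $G_b$. Hence
$$\dim\mathcal Z\le(M+1)k-1,\qquad\mathcal Z+z=\mathcal Z\ \text{ whenever $z$ is constant on each group}.\tag{5}$$

The four lemmas below assume general position and (T).

For a block $J$, write $J_b=J\cap G_b$ and $\rho_b=|J_b|-k$ for the groups that it meets. Then $\sum_b\rho_b=k$ and $1\le\rho_b\le k-1$. A *transversal* is a set $S\subset J$ whose parts $S_b=S\cap G_b$ have sizes $\rho_b$. When we work within a block, $C$ and $C^b$ refer to that block.

Given $k+1$ treatments in one group and a treatment $a$ in another, some block contains them all and has a transversal containing $a$. To see this, use (T) to choose integers $0\le\rho_b\le|G_b|-k$ that sum to $k$ and are positive for those two groups. Then take $k+\rho_b$ treatments from each group with $\rho_b>0$.

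**Lemma A.1.** *No nonzero form of degree less than $k$ vanishes on $\mathcal Z$.*

*Proof.* Let $P$ have a nonzero coefficient on $y^S$, where $|S|<k$. By general position, there is $h_0$ with $\theta_a^\top h_0=0$ exactly for $a\in S$. Choose $h_*$ with all $\theta_a^\top h_*\ne0$, and put $y=\Phi(h_0+\varepsilon h_*,(h_*,\dots,h_*))$. Then $y_a=1/\varepsilon$ for $a\in S$, and the other coordinates stay bounded as $\varepsilon\to0$. So $\varepsilon^{|S|}P(y)$ tends to the nonzero coefficient. ∎

**Lemma A.2.** *For each block $J$, the polynomial $P_J$ is irreducible and involves every variable in $J$. The image of $\Phi_J=(\Phi_a)_{a\in J}$ is dense in $\{P_J=0\}$. Moreover, $H$ has rank $k-1$ at a generic point of $\mathcal Z$, and $\dim\mathcal Z=(M+1)k-1$.*

*Proof.* **Step 1 (Coefficients).** By Cauchy–Binet, $P_J=\sum_Sp_Sy^S$, where the sum is over transversals, listed group by group, and
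$$p_S=\det\Theta_S\prod_b\det C^b_{S_b}.$$
If $C^b_{S_b}$ were singular, some nonzero dependency would be supported on the $k$ treatments of $J_b\setminus S_b$. Thus every $p_S$ is nonzero, and every variable appears.

Fix a transversal $S$, and write $\theta_i=\sum_{s\in S}t_{is}\theta_s$. Take $r,s\in S$ in different groups. Take $i,j\in J\setminus S$ in the groups of $r$ and $s$, respectively. In the following ratio the factors from $C$ cancel, which gives
$$\chi(i,j;r,s):=1-\frac{p_S\,p_{S-r-s+i+j}}{p_{S-r+i}\,p_{S-s+j}}=1-\frac{t_{ir}t_{js}-t_{is}t_{jr}}{t_{ir}t_{js}}=\frac{t_{is}t_{jr}}{t_{ir}t_{js}}.\tag{6}$$
This number is nonzero by general position.

**Step 2 (Irreducibility).** Suppose that $P_J$ is a product of two nonconstant polynomials. They are homogeneous. Since $P_J$ has degree one in each variable, their sets of variables partition $J$. Every transversal then has the same number of elements in the first set. Exchanging one element within a group shows that each $J_b$ lies in a single set. For $r$ and $s$ in different sets, the factorization forces $\chi(i,j;r,s)=0$, contradicting Step 1.

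**Step 3 (Density).** If $P_J(y)=0$, choose $h\ne0$ with $H_J(y)h=0$, and let $E=\{a\in J:\theta_a^\top h=0\}$. Then $|E|\le k-1$. The vector $\beta$ in (3) satisfies the $|E|$ independent equations $\theta_a^\top\beta_{\delta(a)}=0$, $a\in E$. The point $y$ is determined by $(h,\beta)$ up to scale, together with its coordinates in $E$. The points with a given $E$ therefore form a set of dimension at most
$$(k-1-|E|)+(M_Jk-|E|)+|E|=|J|-1-|E|.$$
The irreducible hypersurface $\{P_J=0\}$ has dimension $|J|-1$. So the points with $E=\emptyset$, which form the image of $\Phi_J$, are dense in it.

**Step 4 (Rank).** The map $\Phi_J$ depends on $(M_J+1)k=|J|$ coordinates, so its generic fibre has dimension one. In (3), $y$ and $h$ determine $\beta$. Each nonempty fibre is therefore isomorphic to a dense open subset of $\ker H_J(y)$, and this kernel is generically a line.

Since $\ker H(y)\subset\ker H_J(y)$, the kernel of $H$ is also a line at a generic point of $\mathcal Z$. Hence the generic fibre of $\Phi$ has dimension one, which gives the dimension of $\mathcal Z$. ∎

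**Lemma A.3.** *If $\partial_zP_J=0$ for every block $J$, then $z$ is constant on each group.*

*Proof.* Fix $J$. The contributions to $\partial_zP_J$ from different groups have different degrees in the groups of variables, so each contribution vanishes. We may therefore suppose that $z$ is supported on one set $J_b$. Then $P_J(y+z)=P_J(y)$ for all $y$.

Let $H^b$ denote the $\rho_b$ rows of $H_J$ that belong to group $b$. Take $y=\mathbf 1_S$ for a transversal $S$. The exterior product of the remaining rows is a nonzero multiple of $\bigwedge_{s\in S\setminus S_b}\theta_s$. Keep $S_b$ fixed and vary the rest of $S$. These products span $\bigwedge^{k-\rho_b}\mathbb R^k$, because the loadings of each part of $J$ contain a basis.

It follows that the rows of $H^b(\mathbf 1_{S_b}+z)$ and of $H^b(\mathbf 1_{S_b})$ have the same nonzero exterior product. Both sets of rows therefore span $\operatorname{span}\{\theta_s:s\in S_b\}$, and the rows of $H^b(z)$ lie in this space. As $\rho_b<k$, the intersection of these spaces over all $S_b$ is zero. Hence $H^b(z)=0$.

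Thus $(z_ac_a)_a$ is a dependency whenever $c$ is. On any $k+1$ treatments of $J_b$, the dependency is unique up to scale and has no zero entry. So $z$ is constant on those treatments. Finally, any two treatments of a group lie in a common block. ∎

**Lemma A.4 (Reconstruction).** *Given the groups, a matrix $\Theta^\circ$ equivalent to $\Theta$ can be computed from at most $K$ of the polynomials $P_J$, each known up to scale. The computation uses rational operations whose denominators are nonzero.*

*Suppose also that another matrix $\Theta'$ has rank $k$ on every $J_b$, and that $P'_J$ is a nonzero multiple of $P_J$ for every block. Then $\Theta'$ is equivalent to $\Theta$.*

*Proof.* Regard the loadings as points of projective space. Call $k+1$ treatments in one group a *frame*. A unique projective transformation sends their loadings to any prescribed $k+1$ points in general position, and it is found by solving nonsingular linear systems.

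Take a frame in $G_b$ and a treatment $a\notin G_b$. Choose a block $J$ containing the frame and a transversal $S$ containing $a$. Fix $i_0\in J_b\setminus S$, and put $\tilde t_{is}=t_{is}/t_{i_0s}$. The vectors $\tilde t_i$ are the images of the $\theta_i$ under one invertible linear map.

For $i\in S$, the vector $\tilde t_i$ is a multiple of a coordinate vector. For $i\in J_b\setminus S$, $r\in S_b$ and $s\in S\setminus S_b$, equation (6) gives
$$\frac{\tilde t_{is}}{\tilde t_{ir}}=\frac{\chi(i,j;r,s)}{\chi(i_0,j;r,s)},$$
where $j$ is any element of $J\setminus S$ in the group of $s$. These ratios determine $\tilde t_i$ up to scale. We have thus found the configuration on $J_b\cup S$ up to a projective transformation. Once the positions of the frame are fixed, the position of $a$ follows.

Now place a frame of $G_1$ at $e_1,\dots,e_k,\mathbf 1$, and locate every treatment outside $G_1$. Then use a frame of $G_2$ to locate the rest of $G_1$. With all choices made by a fixed rule, this defines $\Theta^\circ$.

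For $\Theta'$, the nonvanishing of the transversal coefficients shows that $\Theta'_S$ is invertible, that $t'_{ir}t'_{js}\ne0$, and that (6) holds. Since $\chi'=\chi\ne0$, we also have $t'_{is}\neq0$. The computation is therefore valid for $\Theta'$, and it returns the same $\Theta^\circ$. ∎

### A.2 Proof of Theorem 3.5

For a form $P$, the expression $P(\Phi(h,\beta))\prod_a\theta_a^\top h$ is a homogeneous polynomial in $(h,\beta)$. In a generic model, a form that does not vanish identically on $\mathcal Z$ is therefore almost surely nonzero at $m(X)$. This gives Assumption 3.2(i). Applied to a minor of order $k-1$ supplied by Lemma A.2, it gives (ii).

**Part (a).** The $P_J$ are nonzero relations of degree $k$. By faithfulness and Lemma A.1, there are no nonzero relations of lower degree.

Let $P$ be a relation of degree $k$, so that $P$ vanishes on $\mathcal Z$. If $z$ is constant on groups, then (5) shows that $\partial_zP$ vanishes on $\mathcal Z$. By Lemma A.1 it is zero. The converse is Lemma A.3. So the groups, and hence the blocks, are determined.

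By faithfulness and Lemma A.2, every relation of degree $k$ in the variables of a block $J$ is a multiple of $P_J$. Lemma A.4 now gives $\Theta^\circ$.

By Assumption 3.2(ii), the kernel of $H(m(X))$ is spanned by $h(X)$. Equation (3) then determines each $\beta_b(X)$ on the same scale, so $F_{ba}(X)=f_{ba}(m(X);\Theta)$. Passing to an equivalent matrix multiplies the solutions of (3) by $L^{-\top}$ and leaves the ratios (2) unchanged.

**Part (b).** Primes denote the second model.

**Step 1 ($\mathcal Z\subset\mathcal Z'$).** Let $q$ be the largest rank that $H'(m(X))$ takes with positive probability. Since $H'(m(X))h'(X)=0$, we have $q<k'\le k$. The minors of $H'$ of order $q+1$ are relations, so they vanish on $\mathcal Z$.

Choose $x_0$ at which both representations hold and the rank is $q$. For real $(h,\beta)$ near $(h(x_0),\beta(x_0))$, the matrix $H'(\Phi(h,\beta))$ has rank exactly $q$. Its kernel varies continuously, so it contains a vector $\tilde h$ near $h'(x_0)$, with all $\theta_a'^\top\tilde h>0$. By (3), $\Phi(h,\beta)\in\mathcal Z'$. A nonempty real open set is Zariski dense, so $\mathcal Z\subset\mathcal Z'$.

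**Step 2 (The groups agree).** By Lemma A.2 and (5),
$$(M+1)k-1=\dim\mathcal Z\le\dim\mathcal Z'\le(M'+1)k'-1.$$
Hence $k'=k$ and $M'=M$, and $\mathcal Z'=\mathcal Z$ by irreducibility.

Let $z$ be the indicator of a group of the second model. By (5), every $\partial_zP_J$ vanishes on $\mathcal Z$. Lemmas A.1 and A.3 show that this group is a union of true groups. Since $M'=M$, the partitions agree.

**Step 3 (The loadings agree).** For a block $J$, the image of $\Phi'_J$ is dense in $\{P_J=0\}$. Counting parameters gives
$$(M_J+1)k-1\le k-1+\sum_b\operatorname{rank}\Theta'_{J_b}.$$
So every rank in the sum is $k$, and $H'_J$ is square. Its determinant $P'_J$ vanishes on $\{P_J=0\}$, and is therefore a scalar multiple of $P_J$.

We check that the multiple is nonzero. As in Step 4 of Lemma A.2, there is $y$ for which $\ker H'_J(y)$ is a line spanned by some $h'$ with all $\theta_a'^\top h'\ne0$. The adjugate of $H'_J(y)$ is then $h'\ell^\top$ with $\ell\ne0$. Jacobi's formula gives
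$$\frac{\partial P'_J}{\partial y_a}(y)=(C'\ell)_a\,\theta_a'^\top h'.$$
This is nonzero for some $a$, since $C'$ has full column rank. By Lemma A.4, $\theta'_a=\nu_aL\theta_a$.

**Step 4 (The tables agree).** The vectors $L^\top h'(X)$ and $L^\top\beta'_b(X)$ solve (3) for the true model at $y=m(X)$. By Assumption 3.2(ii), they are a common nonzero multiple of $h(X)$ and $\beta_b(X)$. Hence $F'=F$ almost surely. ∎

### A.3 Proof of Theorem 3.6

Choose $\Theta$ in general position with positive entries. Write $\xi=(h,\beta)$, with $h>0$ and $h_1=1$.

**Step 1 (Moving one observed mean).** We find a treatment $a$ in a group $b$, a second group $b'$, and a point $\xi_0$ with two properties. First, $\beta_{b'}\notin\operatorname{span}(h,\beta_b)$ at $\xi_0$. Second, near $\xi_0$ there is a smooth flow $\Psi_\tau$ that changes $\Phi_a$ at nonzero speed and fixes the other coordinates of $\Phi$.

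*Case 1: some $|G_b|\le k$.* Pick $a\in G_b$ and $b'\neq b$. There is a vector $v$ with $\theta_a^\top v=1$ that is orthogonal to the other loadings of $G_b$. Let $\Psi_\tau$ add $\tau v$ to $\beta_b$. Take $\xi_0$ with $\beta_b=0$ and $\beta_{b'}$ linearly independent of $h$.

*Case 2: all $|G_b|\ge k+1$ and $K<(M+1)k$.* Then $k>M$, so $k\ge3$. Add auxiliary treatments to one group, keeping general position, until there are $(M+1)k$ treatments. They form a block.

By Lemma A.2, the image of the enlarged map is dense in a hypersurface whose equation involves every auxiliary variable. Deleting those variables projects the hypersurface onto a dense subset of $\mathbb C^K$. So the differential of $\Phi$ is surjective at almost every real $\xi$.

Pick any $a\in G_b$ and $b'\ne b$. Choose such a point $\xi_0$ with $h,\beta_b,\beta_{b'}$ linearly independent. Complete $\Phi$ to a system of local coordinates, and let $\Psi_\tau$ add $\tau$ to the coordinate $\Phi_a$.

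**Step 2 (Creating a tie).** Set all propensity scores to $1/K$. The maps $\beta_l\mapsto\sigma\beta_l+z_lh$, for $l\le M$ and $\sigma>0$, change $\Phi$ by an invertible affine map. They therefore preserve both properties in Step 1. Using them, arrange that at $\xi_0$ all $\beta_{lu}/h_u$ lie in $(0,1)$, and that $Q_b=Q_{b'}>Q_l$ for every other group $l$.

Choose $e$ orthogonal to $h$ and $\beta_b$, with $e^\top\beta_{b'}>0$, where all three vectors are evaluated at $\xi_0$.

**Step 3 (Perturbing one loading).** Replace $\theta_a$ by $\theta_a+\varepsilon e$, and call the resulting map $\Phi^\varepsilon$. By the implicit function theorem, the equation $\Phi_a^\varepsilon(\Psi_\tau(\xi))=\Phi_a(\xi)$ has a smooth, locally unique solution $\tau(\varepsilon,\xi)$ near $(0,\xi_0)$. It satisfies $\tau(0,\xi)=0$ and, by the choice of $e$, $\tau(\varepsilon,\xi_0)=0$.

For small $\varepsilon$, the map $\Xi^\varepsilon(\xi)=\Psi_{\tau(\varepsilon,\xi)}(\xi)$ is therefore a local diffeomorphism fixing $\xi_0$, and $\Phi^\varepsilon\circ\Xi^\varepsilon=\Phi$.

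**Step 4 (The two models).** Let $X$ be uniform on a small ball around $\xi_0$, and set $(h(x),\beta(x))=\Xi^\varepsilon(x)$. With the perturbed loadings, define
$$\mathbb P(A=i,U=u\mid X=x)=\frac{\theta_{iu}h_u(x)}{K\,\theta_i^\top h(x)}.$$
Given $X=x$ and $U=u$, let $Y(i)$ be Bernoulli with mean $\beta_{\delta(i)u}(x)/h_u(x)$, independently of $A$.

This model has the form (1). It is generic and has the prescribed groups, because $\Xi^\varepsilon(X)$ has a density. Its loadings are in general position for small $\varepsilon$. Its observed law has $\pi_i=1/K$ and $m(x)=\Phi(x)$, whatever the value of $\varepsilon$.

At $x=\xi_0$,
$$Q_{b'}-Q_b=\frac{\varepsilon\,e^\top\beta_{b'}}{K\,\theta_a^\top h}.$$
Fix a small $\varepsilon>0$, take the models for $+\varepsilon$ and $-\varepsilon$, and shrink the ball. Continuity gives part (b). The regrets of any rule in the two models sum to at least $\Delta$, and a learner's output has the same law in both. ∎

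### A.4 Proof of Theorem 3.7

**Part (a).** Let $B_b(x)$ be the invertible matrix with rows $\beta_b(x)^\top$ and $h(x)^\top$. Then $B_b(x)\theta_a\propto(F_{ba}(x),1)^\top$. The values $m_a(x)$ within a group are therefore distinct. This forces the second model to have rank two and invertible matrices $B'_b(x)$.

The matrix $B'_b(x)^{-1}B_b(x)$ sends $\theta_a$ to a multiple of $\theta'_a$ for each $a\in G_b$. Three points determine a transformation of the projective line, so this matrix is proportional to a fixed matrix $L_b$. Comparing second rows gives $h'(x)\propto L_b^{-\top}h(x)$ for every $b$ and almost every $x$.

Since $h(x)$ takes at least three directions, all $L_b$ are proportional. Hence $B'_b(x)\theta'_a\propto B_b(x)\theta_a$ for all $a$ and $b$, which gives $F'=F$.

**Part (b).** In any model of rank two, treatments $i,j\in G_b$ satisfy
$$m_i-m_j=\frac{\det B_b\,\det(\theta_i,\theta_j)}{(\theta_i^\top h)(\theta_j^\top h)}.$$
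Thus every quadruple within a group is tight. In rank one this is immediate. So a group of the second model that is not contained in a true group has at most three treatments.

Suppose that exactly $l$ true groups contain no group of the second model. The other true groups account for at least $M-l$ groups of the second model. Hence at least $4l$ treatments are covered by at most $l$ groups of size at most three. This forces $l=0$. The partitions then agree, and part (a) applies. ∎

### A.5 Proof of Theorem 3.8

Take $c_1$ sufficiently small. By Theorem 3.5(a), $\Sigma_j$ is positive definite for $j<k$, and $\Sigma_k$ is singular. Weyl's inequality gives $\hat k=k$ and shows that Step 1 selects $\dim\ker\Sigma_k$ eigenvectors. By the Davis–Kahan theorem, their projector is within $O(\epsilon)$ of the projector onto $\ker\Sigma_k$.

The quadratic form in Step 2 is a linear function of this projector. By Theorem 3.5(a), the kernel of its population version consists of the vectors that are constant on groups. The perturbation is $O(\epsilon)$, which is less than $\sqrt\lambda$. So Step 2 estimates the projector onto this kernel with error $O(\epsilon)$. That projector has entries $1/|G_b|\ge1/K$ within groups and zero between groups. Hence the partition is recovered exactly.

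For each block $J$, the corresponding principal submatrix of $\Sigma_k$ has a one-dimensional kernel, spanned by $P_J$. An eigenvector for a simple eigenvalue is locally smooth in the matrix, up to sign. The reconstruction in Lemma A.4 does not depend on this sign, and it is smooth near the true coefficients. This proves both the smoothness and the error bound. ∎

### A.6 Proof of Theorem 3.10

**Step 1 (Bias of the score).** Condition on the earlier folds, and suppress the argument $X$. Then
$$\mathbb E(\Gamma[\phi]\mid X)=\sum_a\pi_a\phi_a(\hat m)+\sum_{a,i}\frac{\pi_i\hat\pi_a}{\hat\pi_i}(m_i-\hat m_i)\frac{\partial\phi_a}{\partial y_i}(\hat m).$$
We have $\pi_i\hat\pi_a/\hat\pi_i=\pi_a+O(|\hat\pi-\pi|)$. If the first two derivatives of $\phi$ are bounded on the segment from $m$ to $\hat m$, Taylor's theorem gives
$$\mathbb E(\Gamma[\phi]\mid X)=\sum_a\pi_a\phi_a(m)+O\big(|\hat m-m|^2+|\hat m-m|\,|\hat\pi-\pi|\big).\tag{7}$$

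**Step 2 (Fusion).** Apply (7) to the monomials used in Algorithm 2. The Cauchy–Schwarz and Chebyshev inequalities give $\hat\Sigma_j-\Sigma_j=O_{\mathbb P}(\epsilon_n)$ for $j\le k$. By Theorem 3.8, $k$ and the groups are correct with probability tending to one, and $\hat\Theta-\Theta^\circ=O_{\mathbb P}(\epsilon_n)$.

**Step 3 (Regret).** Let $\mathcal Y$ be the image under $\Phi$ of the compact set in Assumption 3.9(ii). On $\mathcal Y\times\{\Theta^\circ\}$, the bottom eigenvalue in the definition of $f_{ba}$ is simple, the least-squares problems have full rank, and the denominators are nonzero. So $f_{ba}$ is smooth, with bounded derivatives, on a fixed neighborhood of this set. With probability tending to one, the neighborhood contains all segments needed in (7). Therefore
$$\sup_d\big|\mathbb E\,\hat\Gamma_{d(X)}-V(d)\big|=O_{\mathbb P}(\epsilon_n),$$
where the expectation is conditional on the first two folds.

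On the same event, the scores are bounded by a constant. The empirical $L_2$ distance between $\hat\Gamma_{d(X)}$ and $\hat\Gamma_{d'(X)}$ is then at most a constant times the square root of the Hamming distance between $d$ and $d'$. Symmetrization and Dudley's entropy bound give
$$\sup_{d\in\mathcal D}\big|\hat V(d)-\mathbb E\,\hat\Gamma_{d(X)}\big|=O_{\mathbb P}\big(\{1+\kappa(\mathcal D)\}/\sqrt n\big).$$
The regret is at most $2\sup_{d\in\mathcal D}|\hat V(d)-V(d)|$, which proves the bound.

**Step 4 (Normality).** Under the additional rate condition, the remainder in (7) has mean $o_{\mathbb P}(n^{-1/2})$. All scores converge in $L_2$, in probability, to their versions at $(m,\pi,\Theta^\circ)$. So $\hat\Sigma_k$ is asymptotically linear on the second fold. By Theorem 3.8 and the delta method, so is $\hat\Theta$.

Put $v(\Theta)=\mathbb E\sum_a\pi_a(X)f_{d(X)a}(m(X);\Theta)$. This function is smooth near $\Theta^\circ$, and $v(\Theta^\circ)=V(d)$. Up to $o_{\mathbb P}(n^{-1/2})$, the error $\hat V(d)-V(d)$ equals $v(\hat\Theta)-v(\Theta^\circ)$ plus a centered average of the limiting score over the third fold. Linearizing $v$ leaves two centered averages of bounded variables on independent folds. The central limit theorem completes the proof. ∎
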